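\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\Sup}{\ensuremath{\mathbf{Sup}}}
\newcommand{\ReC}{\ensuremath{\mathbf{ReC}}}
\newcommand{\CReC}{\ensuremath{\mathbf{CReC}}}
\newcommand{\UpC}{\ensuremath{\mathbf{UpC}}}
\newcommand{\Start}{\ensuremath{\mathsf{Start}}}
\newcommand{\Chain}{\ensuremath{\mathsf{Chain}}}
\newcommand{\Root}{\ensuremath{\mathsf{Root}}}
\newcommand{\Up}{\ensuremath{\mathsf{Up}}}
\newcommand{\Ind}{\ensuremath{\mathsf{Ind}}}
\newcommand{\IA}{\ensuremath{\mathsf{IA}}}
\newcommand{\M}{\mathcal{M}}
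\newcommand{\suc}{\mathsf{s}}
\newcommand{\gl}[1]{\langle #1\rangle}
\newcommand{\nf}{{\downarrow}}
\newcommand{\ch}{\rightsquigarrow}

\title{Upward Rewriting and Inductive Reasoning\\ beyond Unit Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A saturation prover applies induction to the literals it derives, and superposition is designed to derive few of them. Hajdu, Kov\'acs and Rawson recover missing literals by rewriting. Their derivability theorems cover unit equations and derivations without deletion. We give a calculus that rewrites ground goal literals upwards only, uses arbitrary first-order clauses, and tolerates standard redundancy elimination.
For Horn clauses with negative selection, the derivations that survive saturation reach exactly those rewrites of a goal that split into an irreducible literal and irreducible terms, each along a unique path of linear length.
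For other clauses, rewrites are reached under side conditions that hold in the model of the saturated set.
For induction schemas that Skolemize with constants, this yields a completeness theorem: a fair run finds a refutation if and only if the input is inconsistent with an explicit first-order theory of goal-directed induction.
The calculus uses an auxiliary set of chained equations, which may be infinite.
\end{abstract}

\section{Introduction}

Induction can be added to a saturation-based prover as an inference rule~\cite{Cruanes,RV,Saturated}. A common form of this rule is
\begin{equation}\label{eq:ind}
\frac{\overline{L}[t]\lor C}{\mathsf{cnf}(\neg G[L]\lor C)}
\end{equation}
in which the literal $\overline{L}[t]$ is ground and $G[L]\to\forall x.L[x]$ is an induction axiom. The rule fires only on literals present in the search space. Superposition keeps this space small through ordering restrictions and the deletion of redundant clauses, so the literal that a proof needs may never appear.

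Hajdu, Kov\'acs and Rawson~\cite{HKR} therefore allow rewrite steps that make a clause larger. Their calculus $\ReC^\to_\lor$ performs downward steps before upward steps, each group from left to right. Their main result is that it has \emph{equational derivability} (ED): if it derives $D[l\theta]$, then given the unit equation $l\simeq r$ it also derives $D[r\theta]$ \cite[Theorem~4]{HKR}. A variant \CReC{} omits certain upward steps and still derives the clauses that are not redundant for induction \cite[Theorem~5]{HKR}. We know of no stronger results of this kind.

\paragraph{Challenge.} These theorems have three limitations.
\begin{enumerate}[(i)]
\item Only unit equations are used for rewriting, although the conclusions of~\eqref{eq:ind} are already non-unit. The extension to Horn clauses is posed as a problem in~\cite{HKR}.
\item The theorems concern derivations in which nothing is deleted. They also speak about single clauses, and not about entire proofs with nested inductions.
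\item The calculi may derive one clause in many ways, and may derive infinitely many clauses on which every induction is redundant.
\end{enumerate}

\paragraph{Our contributions.} We introduce a calculus \UpC{} that rewrites ground goal literals. It runs next to an unmodified superposition prover with standard redundancy elimination.
\begin{enumerate}[(1)]
\item We prove a guarded form of ED for \emph{arbitrary first-order clauses} (Theorem~\ref{thm:guarded}). Unless a fair run finds a refutation, it reaches each required literal $K$ in at most $|K|$ upward steps, under a side condition that holds in the model of the saturated set.
\item For Horn clauses with negative selection the side conditions vanish, and we determine exactly what is derived (Theorem~\ref{thm:horn}). The derivations that are never invalidated later in the run reach precisely the \emph{lemma instances} of the goal, that is, the rewrites with an irreducible generalization over irreducible terms. Each is reached along a unique path. Dropping one test gives ED for all entailed equations, again with unique paths.
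\item We characterize what \UpC{} proves with induction, for arbitrary clauses and for schemas that Skolemize with constants (Theorem~\ref{thm:ind}). The answer is the same for all orderings, selection functions and fair simplification strategies. It covers every goal-directed refutation in the calculi of~\cite{HKR}, and all their refutations if every true literal is declared a goal (Corollary~\ref{cor:sim}).
\item We show that the exactness in (2) depends on generalizing several terms at once. With a single term, no finite set of equations achieves it, even for a theory with one axiom (Proposition~\ref{prop:limit}).
\end{enumerate}
The bounds in (1) and (2) count steps on goal literals. They do not count the auxiliary chaining inferences, of which there can be infinitely many. Proofs are given in the appendices.

\section{Motivating Example}\label{sec:example}

\begin{figure}[t]
\hrule
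\begin{align}
&\textbf{Axioms} && 0+y\simeq y \tag{plus.1}\label{plus1}\\
& && \suc(x)+y\simeq \suc(x+y) \tag{plus.2}\label{plus2}\\
& && a+0\simeq b\ \lor\ b+0\simeq a \tag{case}\label{case}\\
&\textbf{Negated conjecture} && a\not\simeq b \tag{goal}\label{goal}
\end{align}
\hrule
\caption{A problem over the natural numbers, with uninterpreted constants $a$ and $b$.}\label{fig:ex}
\end{figure}

The conjecture $a\simeq b$ of Figure~\ref{fig:ex} holds over the natural numbers, because $x+0\simeq x$ does. Induction on $a$ or $b$ in~\eqref{goal} attempts the false statements $\forall x.\,x\simeq b$ and $\forall x.\,a\simeq x$. The literals that suggest the right lemma are
\[
a\not\simeq a+0\qquad\text{and}\qquad b+0\not\simeq b .
\]
Neither is obtained from~\eqref{goal} by rewriting with unit consequences of the axioms. Indeed, \eqref{plus1}, \eqref{plus2} and $b+0\to a$ form a convergent system that satisfies the axioms and has $a$, $b$ and $a+0$ as distinct normal forms. This excludes the first literal, and the second is symmetric. One has to rewrite upwards with a literal of~\eqref{case} and keep the other literal as a condition.

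Upward rewriting also creates waste. Suppose that a goal contains the term $\suc(a+b)$, and consider the steps
\begin{equation}\label{eq:waste}
\suc(a+b)\ \leftarrow\ \suc(a)+b\ \leftarrow\ \suc(0+a)+b\ \leftarrow\ (\suc(0)+a)+b .
\end{equation}
The last term offers a new generalization, namely $(x+a)+b$ with $x\mapsto\suc(0)$. The third term offers none: each of its generalizations either abstracts a reducible term or can itself be simplified by~\eqref{plus2}. Yet it cannot just be discarded, since it is the only one-step reduct of the last term. We thus face two tasks:
\begin{enumerate}[label=\textbf{(C\arabic*)},leftmargin=3em]
\item rewrite upwards with non-unit clauses, while jumping over terms such as the third one in~\eqref{eq:waste} (Section~\ref{sec:rewriting});
\item show that the resulting conditional literals suffice for induction, even though clauses are simplified and deleted in the meantime (Section~\ref{sec:induction}).
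\end{enumerate}
Appendix~A refutes the clauses of Figure~\ref{fig:ex} in our calculus.

\section{Theoretical Background}

We work in many-sorted first-order logic with equality, over a countable signature with a ground term of each sort. Clauses are multisets of literals, $\square$ is the empty clause, and $\overline K$ is the complement of the literal $K$. Tuples are written $\vec x$, $\vec t$. We fix a reduction ordering $\succ$ that is total on ground terms, and extend it to literals and clauses as usual~\cite{BG}.

When we rewrite a literal $K$, we view it as a signed predicate symbol, possibly equality, with an ordered tuple of arguments. Its \emph{positions} are those of the subterms of its arguments, and $|K|$ is their number. A position $q$ is \emph{to the right} of $p$ if $p=oip'$ and $q=ojq'$ with integers $i<j$. In lexicographic order, the positions after $p$ are those strictly below $p$ and those to the right of $p$.

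Let $E$ be a set of unit equations, each read in both directions. A term is \emph{$E$-reducible} if it has a subterm $l\theta$ with $(l\simeq r)\in E$ and $l\theta\succ r\theta$. A literal is $E$-reducible if one of its arguments is. Reducibility is preserved by instantiation and by enlarging $E$.

\subsection{Saturation and Its Models}

By \Sup{} we mean the superposition calculus of Bachmair and Ganzinger with a function selecting negative literals~\cite{BG,NR}. As usual, \Sup{} reads an atom $P(\vec t\,)$ as an equation $P(\vec t\,)\simeq\top$ over a separate sort without variables, whose least term is $\top$. Except in Fact~\ref{fact}, the words ``term'' and ``equation'' exclude this sort. A positive literal is \emph{eligible} in a clause if no literal of the clause is selected and none is greater.

A prover builds a sequence $N_0,N_1,\dots$ of clause sets by adding clauses and by deleting clauses that are redundant in the standard sense or strictly subsumed~\cite{BG,WTRB}. We write $N_*=\bigcup_i N_i$, and $E_*$ for the set of unit equations in $N_*$. The clauses of $N_\infty=\bigcup_i\bigcap_{j\geq i}N_j$ are \emph{persistent}. We use the model construction of~\cite{BG} in the following form; for the passage from $N_\infty$ to $N_*$ see also~\cite{WTRB}.

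\begin{fact}[Model construction]\label{fact}
Suppose that $N_\infty$ is saturated up to redundancy and $\square\notin N_*$. Then there is a ground rewrite system $R\subseteq{\succ}$ with the following properties.
\begin{enumerate}[(a)]
\item $R$ is convergent, and no left-hand side is reducible by another rule. The quotient $\M$ of the ground terms by $R$ is a model of $N_*$.
\item Every rule of $R$ has the form $l\theta\to r\theta$ for a ground instance $A=(l\simeq r\lor D)\theta$ of a persistent clause in which $l\simeq r$ is eligible, such that $D\theta$ is false in $\M$.
\item For this instance $A$, let $R_A$ consist of the rules of $R$ with left-hand side smaller than $l\theta$. The quotient by $R_A$ falsifies $A$ and satisfies all ground instances of $N_\infty$ smaller than $A$.
\end{enumerate}
\end{fact}
\noindent We write $t\nf$ for the $R$-normal form of a ground term $t$.

\subsection{Goals and Induction Schemas}\label{sec:schemas}

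To say which literals should be rewritten, we add one new predicate symbol, a \emph{marker}, for each signed predicate symbol. For a literal $K$ without markers, $\gl K$ is the atom that applies the corresponding marker to the arguments of $K$. It is read as ``$K$ holds and is a goal''. The \emph{bridge clauses} are $\neg\gl K\lor K$, where $K$ has distinct variables as arguments. To \emph{mark} a clause set is to replace some literal occurrences $K$ by $\gl K$, typically those of the negated conjecture, and to add the bridge clauses. For \Sup{}, markers are ordinary predicates. In particular, marked clauses can be simplified and deleted.

We fix countably many \emph{induction schemas} $\forall F.(G[F]\to\forall\vec x.F(\vec x))$, where $F$ may have several arguments. \emph{Throughout, we assume that each schema Skolemizes with constants.} This means that $\neg G[F]$ is equivalent to $\exists\vec c.\,\Gamma_G$, for a finite set $\Gamma_G$ of universally closed clauses over the unmarked input signature, $F$ and $\vec c$. We take $\Gamma_G$ as the clausal form in~\eqref{eq:ind}. Structural induction and the usual schema of strong induction satisfy the assumption.

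For a literal $K[\vec x]$ with variables among $\vec x$, the clause set $\Gamma_G[K]$ is obtained from $\Gamma_G$ by the replacements
\[
\neg F(\vec w)\ \mapsto\ \gl{K[\vec w]},\qquad F(\vec w)\ \mapsto\ \overline K[\vec w],\qquad \vec c\ \mapsto\ \vec c_{G,K}.
\]
This is the clausal form of $\neg G[\overline K]$ with its subgoals marked. For structural induction on natural numbers it consists of
\[
\gl{K[0]}\lor\overline K[c]\qquad\text{and}\qquad\gl{K[0]}\lor\gl{K[\suc(c)]},\qquad\text{where } c=c_{G,K}.
\]
As in~\cite{HV}, Skolem constants have canonical names. We close the signature under their introduction in stages, so that $\vec c_{G,K}$ has a higher stage than every symbol of $K$. The input contains none of these constants, and $\succ$ is an ordering on the extended signature.

\section{Upward Rewriting in Saturation}\label{sec:rewriting}

Superposition already normalizes the arguments of marker atoms, so we need no downward rewriting of our own. We start from irreducible goals and go upwards. In the rules below, $E$ is the set of unit equations that have occurred in the clause set so far, and ``irreducible'' means $E$-irreducible. We first single out the literals worth deriving.

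\begin{definition}[Lemma instance]\label{def:li}
A ground literal is a \emph{lemma instance} with respect to $E$ if it has the form $\Lambda\sigma$, where the literal $\Lambda$ and the terms $x\sigma$, for all variables $x$ of $\Lambda$, are $E$-irreducible.
\end{definition}

To test this, replace the maximal irreducible subterms by distinct variables and check that the result is irreducible. The test is exact, because every candidate for $\Lambda$ is an instance of that result.

As~\eqref{eq:waste} shows, a single downward step can turn a lemma instance into a literal that is not one. Replacing a whole reducible subterm by its normal form cannot do so, since this amounts to cutting a subterm out of $\Lambda$. Our calculus inverts such replacements.

\subsection{Chaining}

We need equations that lead to a normal form in one step. A \emph{chain clause} $l\ch r\lor D$ is a clause $l\simeq r\lor D$ with a distinguished, oriented equation. Chain clauses are stored apart from the clause set and are never premises of \Sup{}. They are derived as follows, with premises renamed apart:
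\[
(\Start)\ \frac{l\simeq r\lor D}{l\ch r\lor D}
\qquad\qquad
(\Chain)\ \frac{l\ch r[u]\lor D\qquad l'\simeq r'\lor D'}{(l\ch r[r']\lor D\lor D')\mu}
\]
In \Start{}, the literal $l\simeq r$ is eligible and $r\not\succeq l$. In \Chain{},
\begin{enumerate}[(1)]
\item $l'\simeq r'$ is eligible, $u$ is not a variable, and $\mu$ is a most general unifier of $u$ and $l'$;
\item $r'\mu\not\succeq l'\mu$ and $r[u]\mu\not\succeq l\mu$;
\item the proper subterms of $l\mu$ are irreducible.
\end{enumerate}
\Chain{} is a conditional version of the step that computes forward closures~\cite{BGLN}.

\subsection{Deriving Triggers}

A \emph{trigger} $K\mid C$ consists of a ground literal $K$ and a ground clause $C$, its \emph{guard}. It stands for the clause $\gl K\lor C$, so it asserts $\gl K$ whenever the guard is false. Triggers are also stored apart from the clause set. They are derived by two rules:
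\[
(\Root)\ \frac{\gl K\lor D}{K\theta\mid D\theta}
\qquad\qquad
(\Up)\ \frac{K[r\theta]_p\mid C\qquad l\ch r\lor D}{K[l\theta]_p\mid C\lor D\theta}
\]
In both, $\theta$ is a grounding substitution. In \Root{}, the atom $\gl K$ is eligible and $K\theta$ is irreducible. In \Up{},
\begin{enumerate}[label=(U\arabic*),leftmargin=3em]
\item $l\theta\succ r\theta$;
\item $r\theta$, the proper subterms of $l\theta$, and all subterms to the right of $p$ are irreducible;
\item $K[l\theta]_p$ is a lemma instance.
\end{enumerate}
The \emph{upward calculus} \UpC{} is $\Sup\cup\{\Start,\Chain,\Root,\Up\}$. We write $\UpC^-$ for the variant without (U3).

\begin{example}
Chaining~\eqref{plus2} with~\eqref{plus1} gives $\suc(0)+y\ch\suc(y)$. With this chain clause, \Up{} goes from the second term of~\eqref{eq:waste} directly to the fourth. The third term is never produced.\qed
\end{example}

A \emph{run} interleaves these rules with a sequence $N_0,N_1,\dots$ in which each added clause follows from the current set. In Section~\ref{sec:induction}, conclusions of induction may be added as well; the results of the present section also hold for such runs. Since $E$ only grows, a side condition that fails once fails forever.

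\begin{definition}[Permanence and fairness]
A derivation by rules outside \Sup{} is \emph{permanent} if the premises it takes from the clause set are persistent and its side conditions hold for $E=E_*$. A run is \emph{fair} if it derives $\square$, or if $N_\infty$ is saturated up to redundancy and every permanent derivation is eventually carried out.
\end{definition}

A prover need not recognize permanent derivations. It can schedule the countably many inferences fairly, and abandon a derivation once one of its clauses is deleted or one of its side conditions fails. Chaining then supplies the one-step normalizations we asked for.

\begin{lemma}[Chaining]\label{lem:chain}
Consider a fair run that does not derive $\square$, with $R$ and $\M$ as in Fact~\ref{fact}. For every term $w$ that is a left-hand side of $R$, some permanently derived chain clause has a ground instance $w\ch w\nf\lor D$ with $D$ false in $\M$.
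\end{lemma}

We can now state the derivability theorem. It makes no assumption on the shape of the clauses or on the selection function.

\begin{theorem}[\UpC{} -- guarded ED]\label{thm:guarded}
Consider a fair \UpC{} run that does not derive $\square$, with $R$ and $\M$ as in Fact~\ref{fact}. Let $K$ be a ground literal with $\M\models\gl K$, and suppose that
\begin{equation}\label{eq:split}\tag{$\ast$}
K=\Lambda\sigma\text{ for an $E_*$-irreducible literal $\Lambda$ and $R$-irreducible terms $x\sigma$.}
\end{equation}
Then a trigger $K\mid C$ with $C$ false in $\M$ has a permanent derivation. This derivation has at most $|K|$ \Up{} inferences, at positions that strictly increase in lexicographic order. For $\UpC^-$ the same holds without assuming~\eqref{eq:split}.
\end{theorem}

In particular, $\M\models\gl{K[t]}$ whenever $N_*$ entails $\gl{K[s]}$ and $s\simeq t$. The equation $s\simeq t$ need not be derived, and it may hold only by a case analysis. For Horn clauses the theorem has an exact converse.

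\begin{theorem}[\UpC{} -- exact ED for Horn clauses]\label{thm:horn}
Consider a fair \UpC{} run that does not derive $\square$ and contains only Horn clauses. Suppose that a negative literal is selected in every clause that has one. Then all guards are empty, and for a ground literal $K$ the following are equivalent:
\begin{enumerate}[(a)]
\item $K\mid\square$ has a permanent derivation;
\item $N_*\models\gl K$, and $K$ is a lemma instance with respect to $E_*$.
\end{enumerate}
All permanent derivations of $K\mid\square$ pass through the same triggers and rewrite at the same positions, using at most $|K|$ \Up{} inferences. For $\UpC^-$ the same holds with (b) replaced by $N_*\models\gl K$.
\end{theorem}

\begin{remark}
The statement for $\UpC^-$ contains the ED property of~\cite{HKR} for ground literals: if $K[l\theta]$ is derived and $l\simeq r$ is entailed, then $K[r\theta]$ is derived. To rewrite a whole clause, use one marker that takes the arguments of all its literals, and read its variables as new constants. The proofs of Theorems~\ref{thm:guarded} and~\ref{thm:horn} use nothing about a marker except that it is a predicate symbol.
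\end{remark}

\begin{remark}\label{rem:fvp}
The proofs use only that chain clauses are sound and satisfy Lemma~\ref{lem:chain}. Suppose, in the Horn case, that the persistent equations form a convergent system contained in $\succ$ with the finite variant property~\cite{CD}. That is, each term $t$ has finitely many instances $t\sigma_i$ such that every normalized $\sigma$ factors as $\sigma_i\eta$ with $(t\sigma)\nf=(t\sigma_i)\nf\eta$, normal forms being taken in that system. Taking $t=f(\vec x)$, the equations $t\sigma_i\ch(t\sigma_i)\nf$ can then replace \Start{} and \Chain{}. There are finitely many of them for each symbol $f$.
\end{remark}

\section{Redundancy and Induction}\label{sec:induction}

Induction is applied to triggers, and its conclusions enter the clause set. For a schema $G$, a literal $K[\vec x]$ with variables among $\vec x$, and $\tau=\{\vec x\mapsto\vec t\,\}$ with $\vec t$ ground, the rule is
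\[
(\Ind)\ \frac{K[\vec t\,]\mid C}{A\lor C\quad\text{for each }A\in\Gamma_G[K]}
\]
with the side conditions that
\begin{enumerate}[label=(I\arabic*),leftmargin=3em]
\item the terms $\vec t$ are irreducible;
\item there are no $(l\simeq r)\in E$ and substitution $\theta$ into terms over $\vec x$ such that $l\theta$ occurs in $K[\vec x]$ and $l\theta\tau\succ r\theta\tau$.
\end{enumerate}
Any terms of the right sorts may be generalized, at any set of occurrences. For a single variable, (I1) and (I2) exclude the inferences recognized as redundant in \cite[Lemmas~1 and~2]{HKR}. What remains is covered by Definition~\ref{def:li}.

\begin{lemma}[Premises of induction]\label{lem:prem}
If (I2) holds, then $K[\vec x]$ is $E$-irreducible. Hence, if (I1) holds too, $K[\vec t\,]$ is a lemma instance.
\end{lemma}

Conversely, if $\succ$ orients all equations of $E$, then (I2) says just that $K[\vec x]$ is irreducible. The lemma instances are then exactly the literals with a generalization, over any number of terms, that passes both tests. Thus Theorem~\ref{thm:horn} extends the guarantee of \cite[Theorem~5]{HKR}, that no premise passing the tests is missed, to Horn clauses and to deletion. It adds that permanent derivations produce no triggers other than lemma instances.

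For non-Horn clauses, Theorem~\ref{thm:guarded} provides guards that are false in just one model, which the prover does not know. We now show that this is all that induction needs.

\begin{definition}[Goal-directed induction]
The first-order theory \IA{} consists of the sentences
\[
\forall\vec x\,\vec y.\ \bigl(\gl{K[\vec x,\vec y]}\to\exists\vec c.\ \Gamma_G[K]\bigr)
\]
for all schemas $G$ and all literals $K[\vec x,\vec y]$ over the unmarked input signature. Here $\vec y$ are parameters, the Skolem constants $\vec c$ are read as variables, and the clause variables of $\Gamma_G$ are universally quantified inside $\exists\vec c$.
\end{definition}

The theory says that induction holds for every literal that generalizes a goal, and that the resulting subgoals are goals again. It mentions no ordering and no notion of derivation. If $\gl K$ is interpreted as $K$, its sentences become the contrapositives of ordinary induction axioms. Hence, if a marking of $S$ is inconsistent with \IA{}, then $S$ has no model in which the schemas are valid.

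\begin{theorem}[$\UpC\cup\{\Ind\}$ -- completeness]\label{thm:ind}
Let $N$ be any set of clauses over the input signature with markers, and let the schemas Skolemize with constants. A fair run of $\UpC\cup\{\Ind\}$ from $N$ derives $\square$ if and only if $N\cup\IA$ is unsatisfiable.
\end{theorem}

Whether a proof is found therefore does not depend on the ordering, the selection function or the simplifications performed. Moreover, since $N$ is arbitrary, the notion of goal can be widened by input clauses. The clause $\neg\gl{\suc(x)\not\simeq\suc(y)}\lor\gl{x\not\simeq y}$ lets goals be decomposed. The clauses $\overline K\lor\gl K$, with distinct variables as arguments, make every true literal a goal. Together with the bridge clauses, they turn \IA{} into induction for all literals with parameters.

To compare with~\cite{HKR}, consider a refutation of $S$ that uses rule~\eqref{eq:ind}, paramodulation with arbitrary unifiers, equality resolution, equality factoring and the merging of duplicate literals. This covers all calculi of~\cite{HKR}. Given a marking of $S$, the \emph{goal occurrences} of the refutation are defined inductively. They are the marked occurrences in $S$, the literals of a conclusion of~\eqref{eq:ind} that stem from some $\neg F(\vec w)$, and the literals inherited from a goal occurrence, either as a side literal or as the literal being rewritten. A merged literal is a goal occurrence if both copies are.

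\begin{corollary}[No inductive proof is lost]\label{cor:sim}
Let $S$ have such a refutation, and let $N$ be a marking of $S$.
\begin{enumerate}[(a)]
\item If the refutation applies~\eqref{eq:ind} only to goal occurrences, then every fair run of $\UpC\cup\{\Ind\}$ from $N$ derives $\square$.
\item Without this assumption, the same holds once the clauses $\overline K\lor\gl K$ are added to $N$.
\end{enumerate}
\end{corollary}

\section{Evaluation}\label{sec:evaluation}

We have not implemented \UpC{}, so this comparison is analytical.

\paragraph{Size of the search space.} Condition (U3) can make an infinite search finite.

\begin{example}
Take the axiom $f(f(x))\simeq x$ and the goal $c\not\simeq d$, and let all terms be available for induction. The axiom is effective in the sense of~\cite{HKR}. So every variant of \ReC{} and \CReC{} derives $f^{2m}(c)\not\simeq f^{2n}(d)$ for all $m,n\geq 0$, by rewriting first at the top of the left side and then at the top of the right side. A side of a lemma instance contains at most two symbols $f$, one from $\Lambda$ and one from $\sigma$. Hence \UpC{} derives only the four triggers with $m,n\leq1$.\qed
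\end{example}

The search spaces are not nested in general. When base constructors are excluded from induction, \CReC{} avoids the step from $b$ to $0+b$, whereas \UpC{} performs it. We keep this step because a schema with several variables can generalize the $0$, as in the usual proofs about accumulators. Also, \Chain{} is more prolific than the chaining of~\cite{HKR} in that it applies to all eligible equations. For addition it produces $\suc^n(x)+y\ch\suc^n(x+y)$ for every $n\geq1$.

\paragraph{Limits of pruning.} Call a lemma instance \emph{simple} if $\Lambda$ can be chosen with at most one variable. Rule~\eqref{eq:ind} needs only simple lemma instances, so one might hope to derive nothing else. Rewriting with finitely many equations cannot achieve this, whatever the strategy.

\begin{proposition}[Simple lemma instances do not suffice]\label{prop:limit}
Let $E=\{p(s(x))\simeq x\}$, over unary symbols $p,s,f$ and a constant $c$. The literals
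\[
K_n\ =\ \bigl(p^n(s^n(c))\not\simeq f(p^n(s^n(c)))\bigr)
\]
are simple lemma instances that rewrite to $K_0$. Let $E'$ be any finite set of equations entailed by $E$. Then, for all but finitely many $n$, every sequence of upward and downward $E'$-rewrites from $K_0$ to $K_n$ contains a literal that is not a simple lemma instance.
\end{proposition}

In contrast, \UpC{} reaches every $K_n$ through lemma instances, using the single chain clause $p(s(x))\ch x$.

\section{Related Work and Conclusion}

The closest work is~\cite{HKR}; see also Hajdu's thesis~\cite{Thesis}. We take from~\cite{HKR} the use of upward rewriting to trigger induction, the ED property, the left-to-right discipline, the tests (I1) and (I2), and the idea of composing equations to skip useless clauses. Its implementation also restricts rewriting to goals, as a heuristic.

Hetzl and Vierling~\cite{HV} characterize refutability by first-order induction theories. They treat saturation without deletion and rules that add induction axioms without a trigger, and obtain upper bounds for provers that use~\eqref{eq:ind}. Theorem~\ref{thm:ind} follows their style of characterization, including their observation that Skolem symbols act as parameters. It is exact for a triggered rule and allows deletion.

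Our tools are known. The model construction is due to Bachmair and Ganzinger~\cite{BG}, and saturated sets of equations are used as explicit models in~\cite{JRS}. That Horn clauses can be handled by rewriting with unit equations underlies the strategies of Dershowitz~\cite{Der}. Lemma~\ref{lem:chain} adapts the lifting argument for narrowing~\cite{Hullot} and forward closures~\cite{BGLN} to the rules of the model. Obtaining uniqueness by inverting a deterministic step is the principle of reverse search~\cite{AF}. Lemma candidates have also been generated modulo equations with tree grammars~\cite{Burghardt}, where they can be restricted to normal forms, and with e-graphs~\cite{CCLemma}.

We have extended equational derivability from unit equations to Horn clauses and, in guarded form, to all first-order clauses, in both cases under redundancy elimination. The guarded form suffices for completeness with respect to goal-directed induction. Exactness and uniqueness are proved only for Horn clauses and permanent derivations. Extending them to non-Horn clauses, and computing chain clauses on demand in an implementation, remain open.

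\begin{thebibliography}{99}
\bibitem{AF} D.~Avis and K.~Fukuda. Reverse search for enumeration. \emph{Discrete Applied Mathematics} 65:21--46, 1996.
\bibitem{BG} L.~Bachmair and H.~Ganzinger. Rewrite-based equational theorem proving with selection and simplification. \emph{Journal of Logic and Computation} 4(3):217--247, 1994.
\bibitem{BGLN} C.~Bouchard, K.~Gero, C.~Lynch and P.~Narendran. On forward closure and the finite variant property. In \emph{FroCoS}, 2013.
\bibitem{Burghardt} J.~Burghardt. E-generalization using grammars. \emph{Artificial Intelligence} 165:1--35, 2005.
\bibitem{CD} H.~Comon-Lundh and S.~Delaune. The finite variant property: How to get rid of some algebraic properties. In \emph{RTA}, 2005.
\bibitem{Cruanes} S.~Cruanes. Superposition with structural induction. In \emph{FroCoS}, 2017.
\bibitem{Der} N.~Dershowitz. Ordering-based strategies for Horn clauses. In \emph{IJCAI}, 1991.
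\bibitem{Thesis} M.~Hajdu. \emph{Redundancy, Rewriting, and Induction}. Dissertation, TU Wien, 2025.
\bibitem{Saturated} M.~Hajdu, P.~Hozzov\'a, L.~Kov\'acs, G.~Reger and A.~Voronkov. Getting saturated with induction. In \emph{Principles of Systems Design}, 2022. arXiv:2402.18954.
\bibitem{HKR} M.~Hajdu, L.~Kov\'acs and M.~Rawson. Rewriting and inductive reasoning. In \emph{LPAR}, pages 278--294, 2024. arXiv:2402.19199.
\bibitem{HV} S.~Hetzl and J.~Vierling. Induction and Skolemization in saturation theorem proving. \emph{Annals of Pure and Applied Logic} 174, 2023. arXiv:2105.07734.
\bibitem{Hullot} J.-M.~Hullot. Canonical forms and unification. In \emph{CADE}, 1980.
\bibitem{JRS} M.~Janota, M.~Rawson and S.~Schulz. Case study: Saturations as explicit models in equational theories. arXiv:2602.16324, 2026.
\bibitem{CCLemma} C.~Kurashige et al. CCLemma: E-graph guided lemma discovery for inductive equational proofs. \emph{Proc.\ ACM Program.\ Lang.} 8(ICFP), 2024.
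\bibitem{NR} R.~Nieuwenhuis and A.~Rubio. Paramodulation-based theorem proving. In \emph{Handbook of Automated Reasoning}, 2001.
\bibitem{RV} G.~Reger and A.~Voronkov. Induction in saturation-based proof search. In \emph{CADE}, 2019.
\bibitem{WTRB} U.~Waldmann, S.~Tourret, S.~Robillard and J.~Blanchette. A comprehensive framework for saturation theorem proving. \emph{Journal of Automated Reasoning} 66:499--539, 2022.
\end{thebibliography}

\section*{Appendix A}
\subsection*{Refutation of the motivating example}

We use a Knuth--Bendix ordering with unit weights, in whose precedence the Skolem constants come above $a\gg b\gg{+}\gg\suc\gg0$. ``Simplify'' stands for demodulation with clauses 1 and 2, removal of literals by clause 5, and merging of duplicates.

\begin{center}
\begin{tabular}{rll}
1.&$0+y\simeq y$&input\\
2.&$\suc(x)+y\simeq\suc(x+y)$&input\\
3.&$a+0\simeq b\lor b+0\simeq a$&input\\
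4.&$\gl{a\not\simeq b}$&input\\
5.&$\neg\gl{x\not\simeq x}$&bridge clause, equality resolution\\
6.&$a\not\simeq b\mid\square$&\Root{} 4\\
7.&$a+0\ch b\lor b+0\simeq a$&\Start{} 3\\
8.&$a\not\simeq a+0\mid b+0\simeq a$&\Up{} 6, 7\\
9.&$\gl{0\not\simeq0+0}\lor c\simeq c+0\lor b+0\simeq a$&\Ind{} 8\\
10.&$\gl{0\not\simeq0+0}\lor\gl{\suc(c)\not\simeq\suc(c)+0}\lor b+0\simeq a$&\Ind{} 8\\
11.&$c\simeq c+0\lor b+0\simeq a$&simplify 9\\
12.&$\gl{\suc(c)\not\simeq\suc(c+0)}\lor b+0\simeq a$&simplify 10\\
13.&$b+0\simeq a$&superposition 11, 12; simplify\\
14.&$b+0\ch a$&\Start{} 13\\
15.&$b+0\not\simeq b\mid\square$&\Up{} 6, 14\\
16.&$\gl{0+0\not\simeq0}\lor d+0\simeq d$&\Ind{} 15\\
17.&$\gl{0+0\not\simeq0}\lor\gl{\suc(d)+0\not\simeq\suc(d)}$&\Ind{} 15\\
18.&$d+0\simeq d$&simplify 16\\
19.&$\gl{\suc(d+0)\not\simeq\suc(d)}$&simplify 17\\
20.&$\square$&superposition 18, 19; simplify
\end{tabular}
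\end{center}

\section*{Appendix B}
\subsection*{Derivability in \UpC{}}

\begin{lemma}\label{lem:sound}
Suppose that a structure satisfies the premises that a derivation by \Start{}, \Chain{}, \Root{} and \Up{} takes from the clause set. Then it satisfies $l\simeq r\lor D$ for each chain clause $l\ch r\lor D$ of the derivation, and $\gl K\lor C$ for each of its triggers $K\mid C$.
\end{lemma}
\begin{proof}
Under this reading, \Start{} copies a clause, \Root{} instantiates one, and \Chain{} and \Up{} are paramodulation inferences.
\end{proof}

\begin{lemma}\label{lem:irr}
In the situation of Fact~\ref{fact}, a term with an $R$-irreducible ground instance is $E_*$-irreducible.
\end{lemma}
\begin{proof}
If a term is $E_*$-reducible, then each of its ground instances has a subterm $l\theta\succ r\theta$ with $(l\simeq r)\in E_*$. By instantiating further, we may assume that $r\theta$ is ground. Since $\M\models E_*$, we get $(l\theta)\nf=(r\theta)\nf\preceq r\theta\prec l\theta$. So $l\theta$ is $R$-reducible.
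\end{proof}

\begin{lemma}\label{lem:vars}
In Fact~\ref{fact}(b), the term $x\theta$ is $R$-irreducible for every variable $x$ of $r$.
\end{lemma}
\begin{proof}
Suppose that a rule of $R$ rewrites $x\theta$ to $t$. Its left-hand side is a subterm of $r\theta\prec l\theta$, so the rule belongs to $R_A$. Let $\theta'$ map $x$ to $t$ and agree with $\theta$ elsewhere. Then $(l\simeq r\lor D)\theta'$ is smaller than $A$ and has the same truth value as $A$ in the quotient by $R_A$. This contradicts Fact~\ref{fact}(c).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:chain}}]
Call a term $v$ with $w\to_R^+v$ \emph{covered} if there are a permanently derived chain clause $l\ch r\lor D$ and a grounding substitution $\theta$ such that
\begin{itemize}
\item $l\theta=w$ and $r\theta=v$,
\item $D\theta$ is false in $\M$, and
\item $x\theta$ is $R$-irreducible for every variable $x$ of $r$.
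\end{itemize}
The right-hand side of the rule for $w$ is covered, by Fact~\ref{fact}(b), Lemma~\ref{lem:vars} and one \Start{} inference. We show that each covered reducible term has a covered reduct. Since $R$ is convergent, it follows that $w\nf$ is covered, which proves the lemma.

Let $v$ be covered as above and reducible at position $p$ by a rule of $R$. By Fact~\ref{fact}(b), this rule comes from a persistent clause $l'\simeq r'\lor D'$ in which $l'\simeq r'$ is eligible. We rename the two clauses apart and extend $\theta$, so that the rule is $l'\theta\to r'\theta$ and $D'\theta$ is false in $\M$. By Lemma~\ref{lem:vars}, $\theta$ maps the variables of $r'$ to $R$-irreducible terms.

The same is true of the variables of $r$, so $p$ is a non-variable position of $r$. Let $u$ be the subterm of $r$ at $p$. Then $\theta$ unifies $u$ and $l'$, so $\theta=\mu\eta$ for a most general unifier $\mu$ and some $\eta$. We check the remaining conditions of \Chain{}. Condition (2) follows from $l'\theta\succ r'\theta$, from $w\succ v$, and from the stability of $\succ$. For condition (3), $\eta$ maps each proper subterm of $l\mu$ to a proper subterm of $w$. The latter is $R$-irreducible by Fact~\ref{fact}(a), so Lemma~\ref{lem:irr} applies.

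Hence $(l\ch r[r']_p\lor D\lor D')\mu$ is permanently derived. Its instance under $\eta$ is $w\ch v[r'\theta]_p\lor D\theta\lor D'\theta$, whose side literals are false in $\M$. Finally, a variable $y$ of $(r[r']_p)\mu$ occurs in $z\mu$ for some variable $z$ of $r$ or $r'$. Then $y\eta$ is a subterm of $z\theta$ and so is $R$-irreducible. Thus the reduct $v[r'\theta]_p$ is covered.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:guarded}}]
Let $P(K)$ be the set of positions of $K$ whose subterms are $R$-reducible. We prove by induction on $|P(K)|$ that a derivation as claimed exists whose \Up{} inferences take place at increasing positions of $P(K)$. This also gives the bound, since $|P(K)|\leq|K|$.

Suppose that $P(K)$ is empty. The atom $\gl K$ is true in $\M$, so it rewrites to $\top$. Its arguments are $R$-irreducible, so $\gl K\to\top$ is a rule of $R$. By Fact~\ref{fact}(b), there are a persistent clause $\gl{K'}\lor D$ with $\gl{K'}$ eligible and a grounding $\theta$ such that $K'\theta=K$ and $D\theta$ is false in $\M$. By Lemma~\ref{lem:irr}, $K$ is $E_*$-irreducible. So \Root{} permanently derives $K\mid D\theta$.

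Otherwise, let $p$ be the lexicographically last position of $P(K)$, and let $w$ be the subterm of $K$ at $p$. The proper subterms of $w$ and the subterms to the right of $p$ are $R$-irreducible. In particular, $w$ is a left-hand side of $R$. Put $K'=K[w\nf]_p$. We check that the induction hypothesis applies to $K'$.
\begin{enumerate}[(i)]
\item We have $\M\models\gl{K'}$, because $\M\models w\simeq w\nf$.
\item We have $P(K')\subseteq P(K)\setminus\{p\}$. Indeed, the subterms of $K'$ at or below $p$ are irreducible, those parallel to $p$ are unchanged, and the positions above $p$ already belong to $P(K)$.
\item If $K=\Lambda\sigma$ satisfies~\eqref{eq:split}, then so does $K'$. Since $w$ is $R$-reducible and no $x\sigma$ is, $p$ is a non-variable position of $\Lambda$. Let $\Lambda'=\Lambda[y]_p$ for a fresh variable $y$, and let $\sigma'$ extend $\sigma$ by $y\mapsto w\nf$. Then $K'=\Lambda'\sigma'$. The literal $\Lambda'$ is $E_*$-irreducible, because its instance $\Lambda$ is.
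\end{enumerate}
So a trigger $K'\mid C'$ with $C'$ false in $\M$ has a permanent derivation. By (ii), its \Up{} inferences take place at positions of $P(K)$ before $p$. By Lemma~\ref{lem:chain}, a permanently derived chain clause has a ground instance $w\ch w\nf\lor D$ with $D$ false in $\M$.

An \Up{} inference at $p$ now yields $K\mid C'\lor D$, and this guard is false in $\M$. Condition (U1) holds as $w\succ w\nf$. Condition (U2) holds for $E_*$ by the choice of $p$ and Lemma~\ref{lem:irr}. Condition (U3) holds for $E_*$ by~\eqref{eq:split} and Lemma~\ref{lem:irr}. For $\UpC^-$, omit (iii) and the check of (U3).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:horn}}]
A clause with an eligible literal has no selected literal, hence no negative literal. Being Horn, it is a unit clause. So chain clauses have no side literals, and all guards are empty. By Fact~\ref{fact}(b), every rule of $R$ between terms is a decreasing instance of an equation in $E_*$. Together with Lemma~\ref{lem:irr}, this shows that a ground term is $R$-reducible exactly if it is $E_*$-reducible.

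Assume (b). Then $\M\models\gl K$ and~\eqref{eq:split} holds. Theorem~\ref{thm:guarded} gives (a), with at most $|K|$ \Up{} inferences.

Assume (a). Then $N_*\models\gl K$ by Lemma~\ref{lem:sound}. If the last inference is \Root{}, then $K$ is $E_*$-irreducible, and so it is a lemma instance with $\Lambda=K$. If the last inference is \Up{}, then $K$ is a lemma instance by (U3). This gives (b). For $\UpC^-$, omit the references to~\eqref{eq:split} and to lemma instances in both directions.

For uniqueness, suppose that a permanent derivation of $K\mid\square$ ends with an \Up{} inference that replaces $r\theta$ by $l\theta$ at position $p$. By Lemma~\ref{lem:sound}, $\M\models l\theta\simeq r\theta$. By (U1), $l\theta$ is therefore $R$-reducible. By (U2), $p$ is the last position of $P(K)$, and $r\theta=(l\theta)\nf$. So $K$ determines both the position and the preceding trigger. In particular, the last inference can be \Up{} only if $P(K)\neq\emptyset$, while it can be \Root{} only if $P(K)=\emptyset$. Induction on the number of \Up{} inferences shows that any two permanent derivations of $K\mid\square$ have the same triggers and positions. This argument does not use (U3), so it applies to $\UpC^-$ as well.
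\end{proof}

\section*{Appendix C}
\subsection*{Completeness for induction}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:prem}}]
Suppose that $l\theta$ occurs in $K[\vec x]$, with $(l\simeq r)\in E$ and $l\theta\succ r\theta$. Replacing all variables outside $\vec x$ by ground terms leaves $l\theta$ unchanged and preserves the inequality. So we may assume that $\theta$ maps into terms over $\vec x$. By stability $l\theta\tau\succ r\theta\tau$, which contradicts (I2).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ind}}]
\emph{Suppose that $N\cup\IA$ has a model $\mathcal A$.} We interpret the Skolem constants in $\mathcal A$ by recursion on their stage. Consider a schema $G$ and a literal $K[\vec x]$ whose symbols are already interpreted. The literal arises from a literal over the input signature by substituting Skolem constants for parameters $\vec y$. If $\mathcal A\models\exists\vec x.\gl{K[\vec x]}$, then the corresponding sentence of \IA{} provides values for $\vec c_{G,K}$ that make $\Gamma_G[K]$ true, and we choose these. Otherwise we choose arbitrary values.

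By induction along the run, every clause of $N_*$ is true in the expanded structure. This is clear for input clauses and for logical consequences. Consider an \Ind{} inference from $K[\vec t\,]\mid C$. By the induction hypothesis and Lemma~\ref{lem:sound}, the ground clause $\gl{K[\vec t\,]}\lor C$ is true. If $C$ is true, then so are the conclusions. If not, then $\gl{K[\vec t\,]}$ is true, and so is $\Gamma_G[K]$ by our choice of constants. Hence $\square$ is not derived.

\emph{Conversely, suppose that a fair run does not derive $\square$.} Let $R$ and $\M$ be as in Fact~\ref{fact}. Then $\M\models N$, and we show that $\M\models\IA$. Every element of $\M$ is the value of an $R$-irreducible ground term, so we may substitute such terms for $\vec y$ and $\vec x$. It thus suffices to consider a schema $G$, a literal $K[\vec x]$ over the extended signature, and $R$-irreducible ground terms $\vec t$ with $\M\models\gl{K[\vec t\,]}$. We must find values for $\vec c$ that make $\Gamma_G[K]$ true. Let $\tau=\{\vec x\mapsto\vec t\,\}$.

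For each argument $u$ of $K[\vec x]$, consider the terms $u'$ with variables among $\vec x$ and $\M\models\forall\vec x.\,u\simeq u'$. Choose one for which $u'\tau$ is minimal with respect to $\succ$. Let $K'[\vec x]$ be the literal with these arguments in place of those of $K[\vec x]$.

Then $K'$ and $\tau$ satisfy (I2) for $E_*$. Otherwise some argument $u'$ has a subterm $l\theta$ as in (I2). Replacing it by $r\theta$ gives a term $u''$ over $\vec x$ with $u''\tau\prec u'\tau$. Since $\M\models E_*$, we also have $\M\models\forall\vec x.\,u\simeq u''$, which contradicts the choice of $u'$.

By Lemma~\ref{lem:prem}, $K'[\vec x]$ is $E_*$-irreducible, so $K'[\vec t\,]$ satisfies~\eqref{eq:split}. Also $\M\models\gl{K'[\vec t\,]}$. By Theorem~\ref{thm:guarded}, a trigger $K'[\vec t\,]\mid C$ with $C$ false in $\M$ has a permanent derivation. Condition (I1) holds for $E_*$ by Lemma~\ref{lem:irr}. So the derivation remains permanent when we append the \Ind{} inference for $G$, $K'$ and $\vec t$. By fairness, $A\lor C$ belongs to $N_*$ for each $A\in\Gamma_G[K']$.

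As $C$ is ground and false in $\M$, we obtain $\M\models\Gamma_G[K']$. Corresponding arguments of $K$ and $K'$ are equal in $\M$ for \emph{all} values of $\vec x$. Hence $\Gamma_G[K]$, including its marked literals, is true when $\vec c$ takes the values of $\vec c_{G,K'}$. So $\M$ is a model of $N\cup\IA$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:sim}}]
(a) By Theorem~\ref{thm:ind}, it suffices to show that $N\cup\IA$ has no model. Suppose that $\mathcal A$ is one. Replace each goal occurrence $K$ in the refutation by $\gl K$. We go through the refutation in order, interpret fresh Skolem constants when they are introduced, and show that every clause is true in $\mathcal A$. This is impossible for $\square$.

The input clauses belong to $N$, and merging duplicates preserves truth by the bridge clauses. For the other first-order inferences, instantiate the premises by the unifier and fix an assignment. If a side literal of a premise is true, then so is the conclusion, which inherits it with the same mark. Otherwise each premise has a true literal among those that take part in the inference. By the bridge clauses, this literal remains true if its mark is removed. For equality resolution this cannot happen. For equality factoring, the usual soundness argument makes one of the two unmarked new literals true. For paramodulation, the equation is true, so the rewritten literal is true by congruence, whether it is marked or not.

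Finally, consider~\eqref{eq:ind} with premise $\gl{K[t]}\lor C$, where $K[t]$ is ground. If $\gl{K[t]}$ is true, then \IA{} provides values for the fresh Skolem constants that make the marked conclusions true. Here the Skolem constants already occurring in $K$ serve as parameters. If $\gl{K[t]}$ is false, then $C$ is true under all assignments, and any values will do.

(b) With the additional clauses, $\gl K$ and $K$ are equivalent in $\mathcal A$. So the last step also applies when the literal inducted upon is not a goal occurrence.
\end{proof}

\subsection*{Limits of pruning}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:limit}}]
Write terms as words. The equation gives a convergent rule that deletes a factor $ps$, and a term is irreducible exactly if it has no such factor. The literal $K_n$ rewrites to $K_0$, and it is simple, with $\Lambda=(p^nx\not\simeq fp^nx)$ and $x\mapsto s^nc$.

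Read $p$ as an opening and $s$ as a closing bracket. Every literal reachable from $K_0$ has sides with normal forms $c$ and $fc$. It therefore has the form $w_0c\not\simeq w_1fw_2c$ with well-bracketed words $w_0,w_1,w_2$. We claim that if such a literal is simple and both its sides are reducible, then it is some $K_m$.

Write the literal as $\Lambda\{x\mapsto t\}$ with $\Lambda$ and $t$ irreducible. Each side then has exactly one factor $ps$, which lies across the border between $\Lambda$ and $t$. So on each side, $t$ is the suffix starting at the $s$ of that factor. Every non-empty well-bracketed word contains $ps$, and it contains $ps$ only once exactly if it has the form $p^ms^m$. Hence the left side is $p^ms^mc$ and $t=s^mc$. The right side is $fp^ks^kc$, with suffix $s^kc$, or $p^ks^kfc$, with suffix $s^kfc$. Only the first case with $k=m$ gives the suffix $t$. This proves the claim.

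Now let $n\geq1$, and take a rewrite sequence from $K_0$ to $K_n$ that consists of simple lemma instances. Let $K$ be the literal just before the first occurrence of $K_n$. A rewrite changes only one side, so $K$ shares a reducible side with $K_n$. If the other side of $K$ were reducible too, the claim would give $K=K_n$. So that side is $c$ or $fc$, and a single $E'$-step rewrites $c$ to $p^ns^nc$ or $fc$ to $fp^ns^nc$.

The two sides of an equation entailed by $E$ contain the same variables. Since $E'$ is finite, $c$ and $fc$ therefore have only finitely many one-step $E'$-rewrites. So such a sequence exists for only finitely many $n$.
\end{proof}

\end{document}
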